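# A Characterization of Polynomial-Size Greedy Relaxations for Constraint Satisfaction

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The structures on which the greedy algorithm optimizes all linear objectives are known exactly. We ask what can be gained by embedding another problem in such a structure. A *greedy relaxation* may use an arbitrary matroid or submodular function, arbitrary linear equations, and arbitrary encodings of solutions and objectives, but one structure must serve all instances on $n$ variables. We show that, for every Boolean constraint satisfaction problem, greedy relaxations of polynomial size achieve the same approximation guarantees as the constant levels of the Sherali–Adams hierarchy, up to an arbitrarily small additive error. In particular, improving by a constant on the ratio $1/2$ for Max-Cut, or $7/8$ for Max-3SAT, requires superpolynomial size. We also show, in the same sense, that greedy constraints add nothing to semidefinite relaxations of polynomial size.

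## 1 Introduction

Helman, Moret, and Shapiro [9] proved that the greedy algorithm optimizes all linear objectives on an accessible set system, or on a hereditary language, exactly when the structure is a matroid embedding. Their theorem takes the ground set and the weights as given. It leaves open whether a problem that fails the test might become greedy, at least approximately, over a larger ground set with different weights. To rule this out, one must rule out every matroid of moderate size and every way of encoding the problem in it.

The corresponding question for linear programming is well understood in the case of constraint satisfaction. Chan, Lee, Raghavendra, and Steurer [3] showed that linear relaxations of polynomial size are no stronger than the constant levels of the Sherali–Adams hierarchy [18]. Lee, Raghavendra, and Steurer [13] proved the semidefinite analogue. Kothari, Meka, and Raghavendra [12] and Kothari and Lin [11] later obtained much larger size bounds in these two settings.

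These results do not cover the greedy algorithm, which optimizes over exponentially many inequalities at once. Rothvoss [16] showed that some matroid polytopes have only exponentially large linear formulations. Balcan and Harvey [1] showed that matroid rank functions cannot in general be approximated within a constant factor by descriptions of polynomial length. Kaibel, Lee, Walter, and Weltge [10, Proposition 2] observed that the nonzero slacks of a matroid polytope can be covered by few rectangles. That observation limits exact formulations, but it says nothing about approximation, where all slacks may be positive.

We answer the question for Boolean constraint satisfaction. Our results are:

1. a characterization, up to an arbitrarily small additive error, of the guarantees achieved by greedy relaxations of polynomial size;
2. size bounds of $n^{\Omega(\log n/\log\log n)}$ for ratio $1/2+\epsilon$ in Max-Cut and $n^{\Omega(\log n)}$ for ratio $7/8+\epsilon$ in Max-3SAT, together with a superpolynomial bound for factor $2-\epsilon$ in weighted vertex cover; and
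3. a similar characterization for relaxations that combine greedy and semidefinite constraints.

The results are unconditional. They assume nothing about the symmetry, representability, or computability of the matroid.

We first recall the facts that we need and define the model. We then prove our main tool, an inequality satisfied by the slacks of every base polytope on few elements. Next we derive the characterization and the size bounds, and finally we add semidefinite constraints.

The plan of planting a small hard instance at random and testing the slacks against a pseudo-density comes from [3, 13]. Those papers analyze a short list of nonnegative functions or a small matrix. Neither is available here, so we decompose the polytope recursively instead. One step, Lemma 3, was suggested by Razborov's theorem [15] that submodular complexity measures are small on all Boolean functions.

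## 2 Preliminaries

### 2.1 Base Polytopes

Let $S$ be a finite set and $f$ a submodular function on $2^S$ with $f(\emptyset)=0$. Write $y(A)=\sum_{i\in A}y(i)$. The *base polytope* of $f$ is
$$B=\{y\in\mathbb R^S \mid y(S)=f(S),\ y(A)\le f(A)\text{ for all }A\subseteq S\}.$$
By [9], the bases of a structure on which the greedy algorithm optimizes all linear objectives are the bases of a matroid. Their convex hull is therefore a base polytope. We use three standard facts [5, 6, 14].

*(greedy formula)* For $w\ge0$, we have $\max_{y\in B}w\cdot y=\int_0^\infty f(\{w>\theta\})\,d\theta$. In particular, $f(A)=\max_{y\in B}y(A)$.

*(exchange)* A point $y\in B$ maximizes $w\cdot y$ unless $y+\delta(e_i-e_{i'})\in B$ for some $\delta>0$ and some $i,i'$ with $w(i)>w(i')$.

*(closure)* Base polytopes are closed under products, negation, nonempty intersection with a box, and summing the coordinates within the classes of a partition. The face of $B$ that maximizes $w$ is a product of base polytopes, one for each class of elements of equal weight.

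For $y\in B$, the *slack* of a set and of a weight vector are
$$\sigma_y(A)=f(A)-y(A),\qquad \sigma_y(w)=\max_{y'\in B}w\cdot y'-w\cdot y .$$
Both are nonnegative. For $w\ge0$ we have $\sigma_y(w)=\int_0^\infty\sigma_y(\{w>\theta\})\,d\theta$, and adding a constant to all weights leaves $\sigma_y(w)$ unchanged. Submodularity and convexity give, for coefficients $a_k\ge0$,
$$\sigma_y(A)=\sigma_y(A\cap L)+\sigma_y(A\cup L)-\sigma_y(L)+R,\tag{1}$$
$$\sum_k a_k\,\sigma_y(A_k)=\sigma_y\Big(\sum_k a_k\mathbf 1_{A_k}\Big)+R'.\tag{2}$$
The remainders $R$ and $R'$ are nonnegative and *do not depend on $y$*. This will allow us to discard them even from averages with signed weights.

### 2.2 Relaxations

A *Boolean constraint satisfaction problem* $\Pi$ is a finite set of predicates on at most $k$ bits. An *instance* $I$ is a probability distribution on constraints, each of which applies a predicate of $\Pi$ to distinct variables. We write $I(x)$ for the weight of the constraints satisfied by the assignment $x$, and $opt(I)=\max_x I(x)$.

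**Definition 1.** A *greedy relaxation* of size $N$ for $\Pi$ on $n$ variables consists of:

1. a region $Q=\{u\in\mathbb R^D\mid Y(u)\in B\}$, where $B$ is a base polytope on $N$ elements, $Y$ is an affine map, and $D$ is arbitrary;
2. a point $u_x\in Q$ for each $x\in\{0,1\}^n$; and
3. an affine function $\phi_I$ for each instance $I$, with $\phi_I(u_x)=I(x)$ for all $x$.

Its *value* on $I$ is $\sup_Q\phi_I$. For $0\le s\le c$, it *achieves* $(c,s)$ if its value is at most $c$ whenever $opt(I)\le s$. It has *ratio* $\rho$ if its value is always at most $opt(I)/\rho$. □

**Example 1.** Take any matroid embedding on $N$ elements. Associate a basis with each assignment and a weighting with each instance, in such a way that the basis of $x$ has weight $I(x)$. The greedy algorithm then returns an upper bound on $opt(I)$. This bound is the value of a greedy relaxation in which $Y$ is the identity.

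More generally, $B$ may be a product, so that several matroid or polymatroid constraints are imposed at once. An inequality $0\le a(u)\le M$ says that $(a(u),M-a(u))$ lies in a base polytope on two elements. Hence a linear relaxation with $N$ inequalities, in the sense of [3], yields a greedy relaxation of size $2N$ that is at least as strong. □

Expectations over bits are taken under the uniform distribution. We call $\mu\colon\{0,1\}^m\to\mathbb R$ *$d$-nonnegative* if $\mathbb E[\mu h]\ge0$ for every nonnegative $h$ that depends on at most $d$ coordinates. For $d\ge k$, the *Sherali–Adams value* of an instance on $m$ variables is
$$SA_d(I)=\max\{\mathbb E[\mu I]\mid \mu\text{ is $d$-nonnegative and }\mathbb E\mu=1\}.$$
It is the value of a linear relaxation of size $m^{O(d)}$. The Fourier coefficients of such a $\mu$ of degree at most $d$ lie in $[-1,1]$, and the others may be deleted. We may therefore assume that
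$$\|\mu\|_\infty\le\min\{2^m,(m+1)^d\}.\tag{3}$$

## 3 An Inequality for Greedy Slacks

Throughout this section we fix $0<\beta\le1/5$ and let the integer $q$ be sufficiently large in terms of $\beta$. Let $T$ be the noise operator that resamples each bit independently with probability $\beta$. It is self-adjoint, preserves means, and does not increase $\|\cdot\|_\infty$.

Let $J$ be a finite set of *blocks*. An *assignment* $x=(x^j)_{j\in J}$ has a string $x^j\in\{0,1\}^q$ in each block. A *pointer* $z\in[q]^J$ selects one bit from each block, giving $x_z\in\{0,1\}^J$. We choose $x$ and $z$ uniformly and independently.

**Definition 2.** A *system* $\mathcal S$ on $J$ consists of a base polytope $B\subseteq\mathbb R^S$, a point $y_x\in B$ for each assignment, and a set $A_z\subseteq S$ for each pointer. We abbreviate $\sigma_{y_x}$ to $\sigma_x$. The *width* of the system is
$$W=\sum_{i\in S}\Big(\max_{y\in B}y(i)-\min_{y\in B}y(i)\Big),$$
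and its *frequency* is $\max_i\Pr_z[i\in A_z]$. For $\mu\colon\{0,1\}^J\to\mathbb R$, we put
$$\Psi(\mu,\mathcal S)=\mathbb E_{x,z}\big[(T\mu)(x_z)\,\sigma_x(A_z)\big].\qquad\square$$

The slack of a set is at most the sum of the ranges of its coordinates. A system of frequency at most $\eta$ thus has mean slack at most $\eta W$. Note also that $\mathbb E_x(T\mu)(x_z)=\mathbb E\mu$ for every $z$. When $\mathbb E\mu\ge0$, a nonnegative term that depends only on $z$ therefore contributes nonnegatively to $\Psi$.

We shall show that $\Psi$ is nearly nonnegative by alternating two operations. The first removes the occurrences of an element that are confined to a few positions of some block. The second lowers the frequency of a system in which no such occurrences remain. We begin with a simple lemma that the second operation needs.

**Lemma 1.** Let $\pi$ be a nonnegative integer weighting and let $y\in B$. Then the face of $B$ that maximizes $\pi$ contains a point
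$$y'=y+\sum_{\pi(i)>\pi(i')}\varphi_{ii'}(e_i-e_{i'})$$
with $\varphi\ge0$ and $\sum\varphi_{ii'}\le\sigma_y(\pi)$. □

**Proof:** Every $\varphi\ge0$ for which $y'\in B$ satisfies $\sum\varphi_{ii'}\le\pi\cdot(y'-y)\le\sigma_y(\pi)$. These $\varphi$ form a nonempty compact set, so one of them maximizes $\pi\cdot y'$. By the exchange property, the resulting point lies in the face.

*Q.E.D.*

We call $\sum\varphi_{ii'}$ the *amount moved*. It is at least $\|y'-y\|_1/2$.

### 3.1 Removing Rare Occurrences

Fix a block $j$. Write $z=(z',v)$ with $v=z_j$, and $x=(x',x^j)$. A system is *$j$-dense* if, for each $z'$, every element lies either in none of the $q$ sets $A_{z',v}$ or in more than $q^{3/4}$ of them. Let $\mu_0$ and $\mu_1$ be the restrictions of $\mu$ obtained by fixing its $j$th bit.

**Lemma 2.** Let $\mathcal S$ have frequency at most $\eta$, let $\mathbb E\mu_0,\mathbb E\mu_1\ge0$, and let $\Lambda\ge0$. Assume that
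$$\Psi(\mu_\alpha,\mathcal T)\ge-\Lambda\sqrt{\eta'}\qquad(\alpha=0,1)$$
for every $\eta'>0$ and every system $\mathcal T$ on $J-\{j\}$ that has the same polytope and frequency at most $\eta'$. Then the sets $A_z$ can be replaced by subsets so that the resulting system $\mathcal S'$ is $j$-dense and
$$\Psi(\mu,\mathcal S)\ge\Psi(\mu,\mathcal S')-7q^{-\beta/8}\Lambda\sqrt\eta.\qquad\square$$

**Proof:** For $\theta>0$, let $L_\theta=L_\theta(z')$ be the set of elements that lie in more than $\theta q$ of the sets $A_{z',v}$. By Markov's inequality, each element lies in $L_\theta$ with probability at most $\eta/\theta$. Moreover, $L_\theta=\emptyset$ for $\theta\ge1$.

Put $\nu_\alpha=(T\mu_\alpha)(x'_{z'})$ and $\bar\nu=(\nu_0+\nu_1)/2$. When $x^j_v=\alpha$, we have
$$(T\mu)(x_z)=(1-\beta)\nu_\alpha+\beta\bar\nu.\tag{4}$$
Define
$$g(\theta)=\mathbb E[\bar\nu\,\sigma_x(L_\theta)],\qquad G(\tau)=\int_0^\tau g(\theta)\,d\theta .$$
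The hypothesis, applied for each fixed $x^j$, gives $g(\theta)\ge-\Lambda\sqrt{\eta/\theta}$. Hence $G(\tau)\ge-2\Lambda\sqrt{\eta\tau}$.

Fix a threshold $\tau>0$, put $L=L_\tau$, and let $\mathcal S^\tau$ be the system with sets $A_z\cap L$. By (1),
$$\Psi(\mu,\mathcal S)\ge\Psi(\mu,\mathcal S^\tau)+\mathbb E\big[(T\mu)(x_z)\,\big(\sigma_x(A_z\cup L)-\sigma_x(L)\big)\big].\tag{5}$$

For $V\subseteq[q]$, let $L^V_\theta$ consist of $L$ and the elements that lie in more than $\theta q$ of the sets $A_{z',v}$ with $v\in V$. We have $L^V_\theta=L$ once $\theta\ge\min\{\tau,|V|/q\}$. For $\theta<\tau$ we have $L^V_\theta\subseteq L_\theta$, with equality when $V=[q]$. Applying (2) to the sets $A_{z',v}\cup L$, we obtain
$$\frac1q\sum_{v\in V}\big(\sigma_x(A_{z',v}\cup L)-\sigma_x(L)\big)=\int_0^\tau\sigma_x(L^V_\theta)\,d\theta-\tau\sigma_x(L)+R,\tag{6}$$
where $R\ge0$ depends only on $z'$ and $V$.

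Now substitute (4) in (5). In the term containing $\nu_\alpha$, use (6) with $V=\{v\mid x^j_v=\alpha\}$. The remainder does not depend on $x'$ and $\mathbb E\mu_\alpha\ge0$, so we may discard it. For fixed $x^j$ and $\theta<\tau$, the sets $L^V_\theta$ form a system on $J-\{j\}$ of frequency at most $\eta/\theta$, and they are empty if $\theta\ge1$. The integral therefore contributes at least $-2\Lambda\sqrt{\eta\min\{\tau,1\}}$ for each $\alpha$. In the term containing $\bar\nu$, use (6) with $V=[q]$ and again discard the remainder. Since $\nu_0+\nu_1=2\bar\nu$, the result is
$$\Psi(\mu,\mathcal S)\ge\Psi(\mu,\mathcal S^\tau)-4\Lambda\sqrt{\eta\min\{\tau,1\}}+\beta G(\tau)-(2-\beta)\tau g(\tau).\tag{7}$$

We eliminate the last term by choosing $\tau$ at random. Put $\tau_0=q^{-1/4}$ and $\lambda=\beta/(2-\beta)$, and give $\tau$ the density $\lambda\tau_0^\lambda\tau^{-1-\lambda}$ on $[\tau_0,\infty)$. The function $G$ is continuous, piecewise linear, and bounded, so
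$$\mathbb E_\tau\big[\beta G(\tau)-(2-\beta)\tau g(\tau)\big]=-\beta\tau_0^\lambda\int_{\tau_0}^\infty\big(\tau^{-\lambda}G(\tau)\big)'\,d\tau=\beta G(\tau_0)\ge-q^{-\beta/8}\Lambda\sqrt\eta .$$
Since $\beta/2\le\lambda\le1/9$, we also have
$$\mathbb E_\tau\sqrt{\min\{\tau,1\}}=\int_0^1\Pr[\tau>r^2]\,dr\le\frac{\tau_0^\lambda}{1-2\lambda}\le\frac32\,q^{-\beta/8}.$$
Averaging (7), we find some $\tau\ge\tau_0$ for which $\mathcal S'=\mathcal S^\tau$ satisfies the required inequality. This system is $j$-dense by construction.

*Q.E.D.*

### 3.2 Lowering the Frequency

Lemma 2 does not suffice by itself, because slack can be concealed between elements that occur often but almost always together.

**Example 2.** Let $S=\{a,b\}$ and let $B$ be the segment $y(b)=-y(a)\in[0,M]$. The sets $\emptyset$ and $S$ have no slack, while $\{a\}$ has slack $y(b)$. Suppose that $A_z=\{a\}$ when $z_j=1$, and that otherwise $A_z$ is $\emptyset$ or $S$ according to a random rule. Both elements occur about half of the time. Yet all of the slack, which may be very large, belongs to one position of one block. □

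We expose such slack by passing to a face on which the polytope is a product over groups of nearly identical elements. The difficulty is that moving to one face may increase the slack of the other sets, and hence the distance to the next face. We prevent this growth by first separating the elements according to how often they occur. Put $\zeta=q^{-1/20}$.

**Lemma 3.** Let $\mathcal S$ have width $W$ and frequency at most $\eta$, where $0<\eta\le1$, and let $|J|$ and $\ln|S|$ be at most $q^{0.01}$. Assume that, for every element $i$ and block $j$,
$$\Pr_{z'}\big[\,i\in A_{z',v}\text{ for some }v\,\big]\le\eta q^{1/4}.\tag{8}$$
Then there is a system $\mathcal S'$ on $J$, with $2|S|$ elements, width at most $2W$, and frequency at most $\zeta\eta$, such that
$$\Psi(\mu+\zeta,\mathcal S)\ge\Psi(\mu,\mathcal S')-\eta W\exp(-q^{0.03})$$
whenever $\mathbb E\mu\ge0$ and $\|\mu\|_\infty\le2$. □

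**Proof:** Let $p(i)=\Pr_z[i\in A_z]$, and let
$$\bar\sigma=\mathbb E\,\sigma_x(A_z)=\mathbb E_zf(A_z)-\mathbb E_x\,p\cdot y_x$$
be the mean slack. Put $\gamma=\eta q^{-0.12}$ and $t=\lceil3q^{0.06}/\eta\rceil$, so that $\gamma t\le4q^{-0.06}$. We move all the points $y_x$ into a common face in two phases.

*First phase.* For $U$ uniform in $[0,1)$, let $\pi(i)=\lfloor p(i)/\gamma+U\rfloor$. The greedy formula and (2) give
$$\mathbb E_U\,\sigma_x(\pi)=\sigma_x(p)/\gamma\le\mathbb E_z\,\sigma_x(A_z)/\gamma .$$
Fix $U$ so that $\mathbb E_x\sigma_x(\pi)\le\bar\sigma/\gamma$, and apply Lemma 1 to each $y_x$. The mean amount moved is at most $\bar\sigma/\gamma$. Every exchange increases $p\cdot y$, and passing to a face cannot increase any value of $f$. The new mean slack $\bar\sigma_0$ is therefore at most $\bar\sigma$. The new polytope is a product over the classes of $\pi$, and $p$ varies by less than $\gamma$ within each class.

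*Second phase.* Repeat the following step $t$ times. Choose a fresh random pointer $z$, pass to the face of the current polytope that maximizes $\mathbf 1_{A_z}$, and move every point into this face by Lemma 1.

Let $a_r$ be the amount moved in step $r$, averaged over $x$, and let $\bar\sigma_r$ be the mean slack after that step. Given the earlier steps, the expectation of $a_r$ is at most $\bar\sigma_{r-1}$. Each displacement sums to zero on every class of $\pi$, so it changes $p\cdot y$ by at most $\gamma$ times the amount moved. Hence $\bar\sigma_r\le\bar\sigma_{r-1}+\gamma a_r$, and
$$\mathbb E\sum_r a_r\le t(1+\gamma)^t\bar\sigma\le2t\bar\sigma .$$

Call two elements *distant* if a random $A_z$ contains exactly one of them with probability greater than $\zeta\eta$. The probability that some distant pair is separated by none of the $t$ chosen sets is at most $|S|^2e^{-t\zeta\eta}<1/2$. By Markov's inequality, we can fix the choices so that every distant pair is separated and $\sum_r a_r\le4t\bar\sigma$.

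The final face $B'$ is then a product of base polytopes over a partition of $S$ into *cells*, none of which contains a distant pair. Let $y'_x\in B'$ be the final points and let $\Delta_x=y'_x-y_x$. We have shown that
$$\mathbb E\|\Delta_x\|_1\le2(1/\gamma+4t)\bar\sigma\le4q^{0.12}\bar\sigma/\eta,\qquad \mathbb E\,p\cdot\Delta_x\ge-16q^{-0.06}\bar\sigma.\tag{9}$$

*The new system.* Choose a representative in each cell. The system $\mathcal S'$ has polytope $B'\times(-B')$, on two copies of $S$, and points $(y'_x,-y'_x)$. Its set for the pointer $z$ is assembled cell by cell. If the representative of the cell $C$ lies outside $A_z$, we take $A_z\cap C$ in the first copy. Otherwise we take $C-A_z$ in the second copy.

Since $y(C)$ is constant on $B'$, either choice has the slack that $A_z\cap C$ has in $B'$. The new set thus has exactly the slack of $A_z$ at $y'_x$ in $B'$. An element is used only when $A_z$ separates it from its representative, so the frequency is at most $\zeta\eta$. The width is at most $2W$.

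*Comparison.* The old slack is the sum of the new slack, the quantity $\Delta_x(A_z)$, and a nonnegative term that depends only on $z$. Define
$$E_x(i)=\mathbb E_z\big[\big((T\mu)(x_z)-\mathbb E\mu\big)\,\mathbf 1[i\in A_z]\big].$$
Then
$$\Psi(\mu,\mathcal S)\ge\Psi(\mu,\mathcal S')+(\mathbb E\mu)\,\mathbb E_x\,p\cdot\Delta_x+\mathbb E_x\,E_x\cdot\Delta_x.\tag{10}$$

By revealing the bits of $\xi\in\{0,1\}^J$ one at a time, we can write $(T\mu)(\xi)-\mathbb E\mu=\sum_j(-1)^{\xi_j}h_j(\xi)$, where $h_j$ does not depend on $\xi_j$ and $|h_j|\le2$. Block $j$ thus contributes to $E_x(i)$ a term
$$\frac1q\sum_v(-1)^{x^j_v}\,b(v).$$
Here $b$ does not depend on $x^j$, and $|b(v)|\le2\eta q^{1/4}$ by (8). By Hoeffding's inequality, the term exceeds $2\eta q^{1/4}q^{-0.48}$ in absolute value with probability at most $2\exp(-q^{0.04}/2)$.

Consequently $\|E_x\|_\infty\le2\eta q^{-0.22}$, except with probability at most $2|J||S|\exp(-q^{0.04}/2)$. In the exceptional case we still have $\|E_x\|_\infty\le4\eta$ and $\|\Delta_x\|_1\le W$. By (9), the last two terms of (10) add up to at least
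$$-\big(32q^{-0.06}+8q^{-0.1}\big)\bar\sigma-\eta W\exp(-q^{0.03}).$$
The coefficient in parentheses is at most $\zeta$. Since $\Psi(\mu+\zeta,\mathcal S)=\Psi(\mu,\mathcal S)+\zeta\bar\sigma$, the lemma follows.

*Q.E.D.*

### 3.3 The Induction

Put $\kappa=q^{-\beta/10}$.

**Lemma 4.** Let $\mathcal S$ be a system of width $W$ and frequency at most $\eta>0$. Let $\ell\ge0$ be an integer, and assume that $\ell$ and $|J|$ are at most $q^{\beta/50}$ and that $\ln|S|+\ell\le q^{0.01}$. If $\mu$ is $\ell$-nonnegative and $\|\mu\|_\infty\le1$, then
$$\Psi(\mu+\ell\zeta,\mathcal S)\ge-\kappa^\ell\sqrt\eta\,W.\qquad\square$$

**Proof:** We may assume that $\eta\le1$. We use induction on $\ell$. The case $\ell=0$ holds because the mean slack is at most $\eta W$.

Let $\ell\ge1$. Fixing one bit of $\mu$ leaves an $(\ell-1)$-nonnegative function, and adding a positive constant to a function cannot decrease $\Psi$. By the induction hypothesis, Lemma 2 therefore applies to $\mu+\ell\zeta$ in every block, with $\Lambda=\kappa^{\ell-1}W$.

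Apply it to the blocks one after another. Immediately after block $j$ is treated, the system is $j$-dense and has frequency at most $\eta$, so (8) holds for $j$. The later steps only shrink the sets, so they preserve (8).

Now apply Lemma 3 with the function $\mu+(\ell-1)\zeta$, and apply the induction hypothesis to the system that it produces. Altogether,
$$\Psi(\mu+\ell\zeta,\mathcal S)\ge-\Big[\big(7|J|q^{-\beta/8}+2\sqrt\zeta\,\big)\kappa^{\ell-1}+\exp(-q^{0.03})\Big]\sqrt\eta\,W .$$
We have $\sqrt\zeta\le q^{-\beta/8}$, so the coefficient of $\kappa^{\ell-1}$ is at most $9q^{\beta/50-\beta/8}\le\kappa/2$. Since $\ell\le q^{0.004}$, we also have $\exp(-q^{0.03})\le\kappa^\ell/2$.

*Q.E.D.*

A relaxation may use numbers of any magnitude. The next lemma shows that this freedom does not force us to consider large widths.

**Lemma 5.** Let $B$ be a base polytope on $N$ elements, let $y_x\in B$, and let $w_z$ be weight vectors such that $\Gamma(z,x)=\sigma_x(w_z)\le1$ for all $z$ and $x$. Then $\Gamma$ is the sum of a nonnegative function of $z$ and a finite nonnegative combination of the slack functions of systems on at most $N$ elements. The coefficients $a_r$ and widths $W_r$ of these systems satisfy $\sum_r a_rW_r\le2N^5$. □

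**Proof:** Put $M(A)=\max_x\sigma_x(A)$. Slacks are submodular and nonnegative, so $M(A\cap A')$ and $M(A\cup A')$ are both at most $M(A)+M(A')$. The greedy formula gives
$$\Gamma(z,x)=\sum_A\lambda_{z,A}\,\sigma_x(A),$$
with at most $N$ nonzero terms for each $z$ and with $0\le\lambda_{z,A}M(A)\le1$. We omit the sets with $M(A)=0$.

For $\tau>0$, let $\mathcal F_\tau=\{A\mid M(A)\le\tau\}$. Partition $S$ by placing two elements in the same class when they lie in the same members of $\mathcal F_\tau$. This partition becomes finer as $\tau$ grows, so it takes at most $N$ values. Group the sets $A$ according to the partition obtained at $\tau=M(A)$.

Consider one group, and let $\tau$ be the least value of $M$ in it. Every set of the group is a union of classes of the partition at $\tau$, and its coefficients are at most $1/\tau$.

For a class $K$, let $A_K$ be the intersection of the members of $\mathcal F_\tau$ that contain $K$. At most $N$ members are needed to form this intersection, so $M(A_K)\le N\tau$. The set $A_K-K$ is the union of the sets $A_{K'}$ over the classes $K'\subseteq A_K-K$, so $M(A_K-K)\le N^2\tau$. Hence $y_x(K)$ stays within an interval of length $2N^2\tau$ as $x$ varies.

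Sum the coordinates of $B$ within each class, and intersect the result with the box formed by these intervals. We obtain a base polytope of width at most $2N^3\tau$ that contains the images of all the $y_x$. In this polytope, the slack of each set of the group is reduced by a nonnegative quantity that does not depend on $x$.

For $1\le r\le N$ and $0<\theta<1/\tau$, define a system on this polytope as follows. Its set for $z$ is the $r$th set of the group in the expansion of $\Gamma(z,\cdot)$, provided that this set exists and has coefficient greater than $\theta$. Otherwise its set is empty. Summing over $r$ and integrating over $\theta$ recovers the contribution of the group, up to a nonnegative function of $z$. Only finitely many systems occur, and the group adds at most $N\cdot\tau^{-1}\cdot2N^3\tau=2N^4$ to $\sum a_rW_r$. There are at most $N$ groups.

*Q.E.D.*

**Theorem 1.** Let $0<\beta\le1/5$, let $q$ be sufficiently large in terms of $\beta$, and let $1\le d\le|J|\le q^{\beta/50}$. Let $\Gamma$ be as in Lemma 5, with $N\le q^{\beta d/100}$. Then every $d$-nonnegative $\mu$ satisfies
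$$\mathbb E_{x,z}\big[(T\mu)(x_z)\,\Gamma(z,x)\big]\ge-3q^{-\beta/20}\,\|\mu\|_\infty.\qquad\square$$

**Proof:** Scale $\mu$ so that $\|\mu\|_\infty=1$. We have $\ln N+d\le q^{0.01}$, so Lemma 4 applies, with $\ell=d$ and $\eta=1$, to each system given by Lemma 5. Therefore
$$\mathbb E\big[\big((T\mu)(x_z)+d\zeta\big)\Gamma(z,x)\big]\ge-2N^5\kappa^d\ge-2q^{-\beta/20}.$$
Finally, $\Gamma\le1$ and $d\zeta\le q^{-\beta/20}$.

*Q.E.D.*

## 4 The Characterization

### 4.1 Greedy Relaxations and the Sherali–Adams Hierarchy

Theorem 1 turns any Sherali–Adams gap into a lower bound for all greedy relaxations.

**Theorem 2.** For every $k$ and $0<\epsilon\le1$ there are constants $a,C>0$ with the following property. Let $\Pi$ have arity at most $k$, let $d\ge k$, and let $0\le s\le c\le1$. Assume that some instance $I_0$ on $m$ variables has $opt(I_0)\le s$ and $SA_d(I_0)\ge c+\epsilon$. Put $H=\min\{2^m,(m+1)^d\}$. Then, for $n\ge H^C$, every greedy relaxation for $\Pi$ on $n$ variables that achieves $(c,s)$ has size at least $n^{ad}$. □

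**Proof:** Let $\mu$ attain $SA_d(I_0)$ and satisfy (3). We have $d<m$, since otherwise $\mu$ would be a probability density and could not exceed the optimum. Put $\beta=\epsilon/(5k)$.

The operator $T$ changes each constraint by a function of at most $k$ bits that is bounded in absolute value by $k\beta$. Since $\mu$ is $k$-nonnegative and has mean $1$,
$$\mathbb E[(T\mu)I_0]=\mathbb E[\mu\,(TI_0)]\ge c+4\epsilon/5.\tag{11}$$

Put $q=\lfloor n/m\rfloor$. Arrange $mq$ of the variables in $m$ blocks and set the others to zero. For a pointer $z$, let $I_z$ be the copy of $I_0$ on the selected variables. Then $I_z(x)=I_0(x_z)$ and $opt(I_z)\le s$, so $\phi_{I_z}\le c$ on $Q$.

By linear programming duality, $c-\phi_{I_z}(u)$ is an affine function of $Y(u)$ that is nonnegative on all of $B$. With $y_x=Y(u_x)$, there are thus weights $w_z$ and numbers $R(z)\ge0$ such that
$$c-I_0(x_z)=R(z)+\sigma_x(w_z).\tag{12}$$
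In particular, $\sigma_x(w_z)\le1$.

Since $H\ge m+1\ge2$, a sufficiently large $C$ ensures that $q$ is large enough for Theorem 1, and also that
$$q\ge\sqrt n,\qquad m\le q^{\beta/50},\qquad 3q^{-\beta/20}H\le\epsilon/2 .$$
Assume that the relaxation has size at most $q^{\beta d/100}$. Multiply (12) by $(T\mu)(x_z)$ and average. By (11), the left side is at most $-4\epsilon/5$. By Theorem 1, the right side is at least $-\epsilon/2$. This contradiction proves the theorem with $a=\beta/200$.

*Q.E.D.*

We can now state the characterization.

**Theorem 3.** Let $\Pi$ be a Boolean constraint satisfaction problem and let $0\le s\le c<1$; then the following are equivalent:

1. For every $\epsilon>0$, $\Pi$ has greedy relaxations of polynomial size that achieve $(c+\epsilon,s)$.
2. For every $\epsilon>0$, there is a $d$ such that $SA_d(I)\le c+\epsilon$ for all instances with $opt(I)\le s$.
3. For every $\epsilon>0$, $\Pi$ has linear relaxations of polynomial size that achieve $(c+\epsilon,s)$.

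□

**Proof:** The implication $(2)\Longrightarrow(3)$ holds because each level of the hierarchy has polynomial size. The implication $(3)\Longrightarrow(1)$ follows from Example 1.

$(1)\Longrightarrow(2)$ Assume that statement 2 fails for some $\epsilon$. Then $c+\epsilon<1$, and for each $d\ge k$ there is an instance with optimum at most $s$ and Sherali–Adams value above $c+\epsilon$. By Theorem 2, relaxations that achieve $(c+\epsilon/2,s)$ have size at least $n^{ad}$ for all large $n$, where $a$ does not depend on $d$. Since $d$ is arbitrary, their size is not polynomial.

*Q.E.D.*

The equivalence of the last two statements is due to Chan, Lee, Raghavendra, and Steurer [3]. The new content is that the first statement is no weaker than they are.

### 4.2 Three Applications

We use the following published gaps. Each holds for every fixed $\delta>0$.

- *Max-Cut* [4]. There is a $\gamma>0$ such that, for all large $m$, some instance on $m$ variables has optimum at most $1/2+\delta$ and has $SA_d\ge1-\delta$ for $d\le m^\gamma$.
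- *Max-3SAT* [8, 17]. There is a $\gamma>0$ such that, for all large $m$, some instance on $m$ variables has optimum at most $7/8+\delta$ and has $SA_d=1$ for $d\le\gamma m$. The same holds for the sum-of-squares value defined in Section 5.
- *Two satisfying assignments* [2]. There is a $k$ such that the problem consisting of all $k$-bit predicates with exactly two satisfying assignments has, for every $d$, an instance with optimum at most $\delta$ and $SA_d\ge1-\delta$.

Definition 1 extends to weighted vertex cover on a fixed graph. There is a point for each cover and an objective for each nonnegative weighting, and the value is an infimum.

**Corollary 1.** Fix $0<\epsilon\le1$.

1. Greedy relaxations for Max-Cut with ratio $1/2+\epsilon$ have size $n^{\Omega(\log n/\log\log n)}$.
2. Greedy relaxations for Max-3SAT with ratio $7/8+\epsilon$ have size $n^{\Omega(\log n)}$.
3. There is a sequence of graphs for which greedy relaxations that approximate weighted vertex cover within a factor of $2-\epsilon$ have superpolynomial size, even though the relaxation may depend on the graph.

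□

**Proof:** For the first two parts, take $\delta$ small in terms of $\epsilon$. A relaxation with the stated ratio then achieves $(1-2\delta,\,1/2+\delta)$ or $(1-2\delta,\,7/8+\delta)$, respectively. For Max-Cut, let $d$ be a small constant multiple of $\log n/\log\log n$ and let $m=\lceil d^{1/\gamma}\rceil$. For Max-3SAT, let $m$ be a small constant multiple of $\log n$ and let $d=\lfloor\gamma m\rfloor$. In both cases $H^C\le n$, and Theorem 2 applies.

For the third part we use the reduction of [2], starting from the third gap with $\delta=\epsilon/8$. The graph has a vertex for each pair consisting of a possible constraint on $n$ variables and one of its two satisfying assignments. Two vertices are adjacent when their partial assignments conflict. There are $O(n^k)$ vertices.

Given an instance $I$, give each vertex the weight of its constraint. The vertices that conflict with an assignment $x$ form a cover of weight $2-I(x)$. Every independent set extends to an assignment, so the minimum weight of a cover is $2-opt(I)$. A relaxation within a factor of $2-\epsilon$ therefore yields a relaxation of the same size for the constraint problem. When $opt(I)\le\delta$, its value is at most
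$$2-\frac{2-\delta}{2-\epsilon}\le1-3\delta .$$
Theorem 2 now applies for every $d$.

*Q.E.D.*

Goemans and Williamson [7] obtain ratio $0.878$ for Max-Cut in polynomial time. By the first part of the corollary, no embedding of Max-Cut in a greedy structure of polynomial size reproduces their bound.

## 5 Greedy and Semidefinite Constraints Together

Theorem 1 concerns only the greedy part of a slack, so it can be combined with results about other kinds of constraints.

**Definition 3.** A *mixed relaxation* of size $N$ is defined as in Definition 1, with the region
$$Q=\{u\mid Y(u)\in B,\ X(u)\succeq0\},$$
where $X$ is an affine map into the symmetric matrices of order $N$. □

For even $d$, a *degree-$d$ pseudo-density* is a function $\mu$ with $\mathbb E\mu=1$ and $\mathbb E[\mu h^2]\ge0$ for all polynomials $h$ of degree at most $d/2$. Let $SOS_d(I)$ be the maximum of $\mathbb E[\mu I]$ over such functions.

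Every degree-$d$ pseudo-density $\mu$ is $(d/2)$-nonnegative. Moreover, $T\mu$ is again a degree-$d$ pseudo-density, because $T(h^2)$ is an average of squares of restrictions of $h$.

We need the following form of a theorem of Lee, Raghavendra, and Steurer [13, Section 3]. Here $Z$ is a uniformly random $m$-element subset of $[n]$, and $x_Z$ lists the corresponding bits of $x\in\{0,1\}^n$ in increasing order of position.

> Fix a degree-$d$ pseudo-density $\nu$ on $\{0,1\}^m$. Let $P_Z$ and $X_x$ be positive semidefinite matrices of order at most $n^{d/5}$, with $\operatorname{tr}(P_ZX_x)\le1$ for all $Z$ and $x$. Then $\mathbb E_{Z,x}[\nu(x_Z)\operatorname{tr}(P_ZX_x)]\ge-o(1)$ as $n\to\infty$.

**Theorem 4.** Let $\Pi$ be a Boolean constraint satisfaction problem and let $0\le s\le c<1$; then the following are equivalent:

1. For every $\epsilon>0$, $\Pi$ has mixed relaxations of polynomial size that achieve $(c+\epsilon,s)$.
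2. For every $\epsilon>0$, there is a $d$ such that $SOS_d(I)\le c+\epsilon$ for all instances with $opt(I)\le s$.

In particular, for no $\epsilon>0$ does Max-3SAT have mixed relaxations of polynomial size and ratio $7/8+\epsilon$. □

**Proof:** For fixed $d$, the value $SOS_d$ is given by a semidefinite relaxation of polynomial size, so $(2)\Longrightarrow(1)$.

$(1)\Longrightarrow(2)$ Fix $\epsilon>0$ with $c+2\epsilon\le1$. Take mixed relaxations of size at most $n^b$ that achieve $(c+\epsilon,s)$. Put $\beta=\epsilon/(5k)$, and choose an even $d\ge\max\{2k,\,400b/\beta\}$.

Assume that some instance $I_0$ on $m$ variables has $opt(I_0)\le s$, while $\mathbb E[\mu I_0]\ge c+2\epsilon$ for a degree-$d$ pseudo-density $\mu$. Then $d/2<m$. As in (11), we have $\mathbb E[(T\mu)I_0]\ge c+\epsilon+4\epsilon/5$.

Consider the smallest face of the semidefinite cone that contains $X(Q)$. It is a semidefinite cone of order at most $n^b$, and $X(Q)$ meets its relative interior. Restrict $u$ to the affine space on which $X(u)$ lies in the span of this face. The semidefinite constraint is now strictly feasible and the remaining constraints are polyhedral, so the dual optimum is attained. Applying duality to the copy of $I_0$ on the variables in $Z$, we obtain
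$$c+\epsilon-I_0(x_Z)=R(Z)+\operatorname{tr}(P_ZX_x)+\sigma_x(w_Z),\tag{13}$$
with $R(Z)\ge0$ and $P_Z,X_x\succeq0$. Each term on the right lies in $[0,1]$.

Multiply (13) by $(T\mu)(x_Z)$ and average, letting $n=q^2$ tend to infinity. The left side is at most $-4\epsilon/5$. On the right, the first term contributes nonnegatively, and the second contributes at least $-o(1)$ by the theorem just quoted.

For the third term, divide $[n]$ into $q$ intervals of length $q$. With probability $1-o(1)$, the elements of $Z$ lie in distinct intervals. Condition on these intervals and on the bits outside them. Then $Z$ is a uniform pointer into $m$ blocks. Since $n^b\le q^{\beta(d/2)/100}$, Theorem 1 shows that this term also contributes at least $-o(1)$.

We have reached a contradiction. Hence $SOS_d(I)\le c+2\epsilon$ whenever $opt(I)\le s$. The statement about Max-3SAT follows from the gap quoted in Section 4.2.

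*Q.E.D.*

## 6 Conclusion

We have determined, up to an arbitrarily small error, how well a Boolean constraint satisfaction problem can be approximated by embedding all of its instances in one greedy structure of polynomial size. Such a structure may contain exponentially many unrelated inequalities. Nevertheless, its guarantees can be matched by inequalities that each involve a bounded number of variables.

Three questions remain. First, our size bounds are quasi-polynomial, as were the original bounds of [3, 13], while weakly exponential bounds are known for linear relaxations [12]. Do the stronger bounds hold for greedy relaxations? The obstacle in our proof is the loss of a fraction $\zeta$ of the mean slack in Lemma 3. Second, does the characterization extend to bisubmodular polytopes, on which a signed greedy algorithm is optimal? Third, what can greedy relaxations achieve when the structure may depend on the hypergraph of constraints, so that only the signs of the literals vary?
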